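# Newton's Regret Bound within poly(n, log T) from One Subgradient per Round: A Randomized Algorithm for Non-smooth Losses with Hidden, Time-Varying Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

An online Newton method that is given a curvature matrix for each convex loss has a regret bound governed by the running sum of these matrices. We show that this bound can be matched, up to a factor polynomial in the dimension and in $\log T$, without observing any curvature. The losses may be non-smooth. Their curvature may be singular, may change direction in every round, and need not be quadratic.

We consider $T$ losses, fixed in advance, on a convex body in $\mathbb R^n$, with a known bound $G$ on the variation of their linearizations. Our randomized algorithm sees one subgradient per round, at the point it plays. With probability $1-\delta$ its regret is $\mathcal O(n^8\log^9T\,\log(nT/\delta))\,(\Lambda+G)$. Here $\Lambda$ is the largest excess of subgradient noise over accumulated curvature along one direction and over one initial segment of rounds, and it is at most the worst case Newton bound.

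For quadratic curvature that is compatible with the subgradient bounds, expected regret $\Lambda/8$ is unavoidable, even for an algorithm that knows all curvature in advance and sees each loss in full. Randomization is also necessary. A deterministic algorithm with up to $n$ gradients per round, one of them at the played point, can be forced to regret $\Omega_n(T^{1/4})$ while $\Lambda+G=\mathcal O_n(1)$.

# Chapter 1. Introduction

This chapter describes the question, reviews earlier work and outlines the results. Two standard tools are collected in Appendix A.

## 1.1 Motivation

The purpose of a quasi-Newton method is to obtain the performance of Newton's method from first order information. Godwin [1] pursued this goal for non-smooth online optimization. His algorithms build a hessian approximation from normalized outer products of subgradients, scaled by the strong convexity parameter $H_t$ of each loss. The parameters $H_t$ must be supplied. The regret bounds are proportional to $nL^2/\min_tH_t$, where $L$ bounds the subgradients, so they depend on the flattest direction of the flattest loss.

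Newton's method can do much better. Suppose that the loss $f_t$ has curvature at least $A_t\succeq0$ on a set $\mathcal X$ of diameter $D$, and let $y_t(x)$ be its subgradient at $x$. If the matrices $A_t$ are revealed, one can take projected subgradient steps in the metric $\lambda I+A_1+\dots+A_t$. For the best $\lambda$, the standard analysis [2, 3] bounds the regret by

$$\mathcal N=\inf_{\lambda>0}\ \frac12\Big[\lambda D^2+\sum_{t=1}^T\sup_{x\in\mathcal X}\,y_t(x)^\top(\lambda I+A_1+\dots+A_t)^{-1}y_t(x)\Big].\tag{1.1}$$

In this bound, curvature from one round pays for subgradients in later rounds. It can be logarithmic in $T$ when no loss is strongly convex or exp-concave.

We ask whether (1.1) can be matched from one subgradient per round. There are three obstacles. Subgradients from different rounds belong to different functions, so their difference is not a secant. A kink can imitate curvature that is absent in the direction of the minimizer. Finally, every point that is played in order to measure curvature adds to the regret.

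## 1.2 Online Convex Optimization with Hidden Curvature

We show that a randomized algorithm overcomes all three obstacles against an oblivious adversary. The price is a factor polynomial in $n$ and $\log T$, applied to the sum of (1.1) and the scale of one loss. The polynomial is large, so the result establishes what is possible and is not a practical recommendation.

### 1.2.1 Related Work

Hazan, Agarwal and Kale [2] obtained logarithmic regret for losses with known strong convexity or exp-concavity. Bartlett, Hazan and Rakhlin [4] allowed scalar curvature to vary, provided that it is revealed after each round. Luo, Zhang and Zhao [5] extended that model to bandit feedback. Charikar, Pabbaraju and Tewari [6] adapt to cumulative curvature when the losses themselves are observed.

Universal algorithms do not need to be given a curvature parameter [7, 8, 9]. Their logarithmic bounds assume one curvature condition that holds in every round. Kamijima and Ito [10] allow $k$ exceptional rounds at an additional cost of order $\sqrt{k\log T}$. Asgari [11] also treats curvature shortfall with gradient feedback, and notes that his result does not replace per-round curvature by cumulative curvature. On the classes they cover, these works have far better dependence on $n$ and $\log T$ than ours. However, Theorem 3 shows that no deterministic algorithm with one gradient per round has the guarantee proved here.

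Sherman, Koren and Mansour [12] exploit curvature of the summed loss when the losses arrive in random order. We allow any order. We know of no earlier algorithm with one subgradient per round whose regret is controlled by (1.1) when the $A_t$ are hidden.

Several ideas in our algorithm come from other settings. Cutting a body near its centroid is the center of gravity method, in the form analyzed by Bertsimas and Vempala [13]. Cuts based on noisy tests were used for stochastic bandit convex optimization by Agarwal et al. [14]. Hazan and Li [15] and Bubeck, Lee and Eldan [16] discard a region when the learner has gained a lead over it. These bandit algorithms have regret of order $\sqrt T$. Elimination layers that are sampled at geometrically decreasing rates were used by Lykouris, Mirrokni and Paes Leme [17] for corrupted bandits. Our quantity $\Lambda$ is a one-direction analogue of offset Rademacher complexity [18].

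## 1.3 Contributions and Outline

- **Chapter 2:** We define time-varying curvature schedules and their complexity $\Lambda$, and show that $\Lambda\le\mathcal N$ for quadratic curvature.
- **Chapter 3:** We present a randomized quasi-Newton algorithm. Given $T$ and the scale $G$, it has regret $\mathrm{poly}(n,\log (T/\delta))(\Lambda+G)$ with probability $1-\delta$ on every fixed loss sequence (Theorem 1).
- **Chapter 4:** We show that $\Lambda/8$ is a lower bound for every compatible quadratic schedule (Theorem 2). We also show that deterministic algorithms fail even with $n$ gradients per round, counting the one at the played point (Theorem 3).
- **Chapter 5:** We conclude and list open questions.

# Chapter 2. Curvature Schedules

This chapter states the assumptions and defines the benchmark. We write $\|h\|_M^2=h^\top Mh$, and $e_1,\dots,e_n$ denotes the standard basis.

## 2.1 Problem and Assumptions

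In round $t$ the algorithm plays $x_t\in\mathcal X$ and observes only the vector $y_t(x_t)$. Its regret is

$$R_T=\sum_{t=1}^Tf_t(x_t)-\min_{u\in\mathcal X}\sum_{t=1}^Tf_t(u).$$

**Assumption 1.**

*(a) The set $\mathcal X\subset\mathbb R^n$ is compact and convex with nonempty interior, and $T\ge2$.*

*(b) The convex losses $f_t:\mathcal X\to\mathbb R$ and the subgradient selections $y_t(x)\in\partial f_t(x)$ are fixed before play begins.*

*(c) The algorithm knows $\mathcal X$, $T$ and a number $G>0$ such that $|y_t(x)^\top h|\le G$ for all $t$, all $x\in\mathcal X$ and all $h\in\mathcal X-\mathcal X$.*

For example, one may take $G=LD$.

**Definition 1 (Schedule).** *A schedule is a sequence $(\psi_t,\gamma_t)_{t\le T}$. Each $\gamma_t$ is a seminorm that is at most $G$ on $\mathcal X-\mathcal X$. Each $\psi_t:\mathbb R^n\to[0,\infty)$ is even and convex, and satisfies $\psi_t(\theta h)\le\theta^2\psi_t(h)$ for $\theta\in[0,1]$. The losses follow the schedule if, for all $t$, all $x,v\in\mathcal X$ and all $h\in\mathbb R^n$,*

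$$f_t(v)\ge f_t(x)+y_t(x)^\top(v-x)+\psi_t(v-x),\qquad|y_t(x)^\top h|\le\gamma_t(h).\tag{2.1}$$

*The schedule is quadratic if $\psi_t(h)=\frac12h^\top A_th$ with $A_t\succeq0$.*

**Definition 2 (Complexity).** *The complexity of a schedule is*

$$\Lambda=\max_{t\le T}\ \max_{h\in\mathcal X-\mathcal X}\Big[\Big(\sum_{s\le t}\gamma_s(h)^2\Big)^{1/2}-\sum_{s\le t}\psi_s(h)\Big].\tag{2.2}$$

The algorithm is never told a schedule. Its guarantee holds for every schedule that the losses follow, so the best one may be chosen in hindsight.

## 2.2 Relation to Newton's Method

**Lemma 1.** *Suppose that the first inequality of (2.1) holds with $\psi_t(h)=\frac12h^\top A_th$, and let $\gamma_t(h)=\sup_x|y_t(x)^\top h|$. Then $\Lambda\le\mathcal N$.*

**Proof** (Lemma 1). Fix $\lambda>0$. Let $M_t=\lambda I+A_1+\dots+A_t$ and $\nu_t=\sup_x\|y_t(x)\|_{M_t^{-1}}$. For $s\le t$ we have $\gamma_s(h)\le\nu_s\|h\|_{M_t}$. Therefore, for $h\in\mathcal X-\mathcal X$,

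$$\Big(\sum_{s\le t}\gamma_s(h)^2\Big)^{1/2}\le\frac12\sum_{s\le T}\nu_s^2+\frac12\|h\|_{M_t}^2\le\frac12\sum_{s\le T}\nu_s^2+\frac{\lambda D^2}2+\sum_{s\le t}\psi_s(h).\qquad\square$$

**Example 1 (One curved direction per round).** On the unit ball let $f_t(x)=\frac12(a_t^\top x)^2+r_t(x)$, where $a_t$ is a hidden unit vector and $r_t$ is any convex function with subgradients of norm at most 1. Suppose only that $\sum_{s\le t}a_sa_s^\top\succeq(\mu t-1)I$ for all $t$. Taking $\gamma_t(h)=2\|h\|_2$ gives $\Lambda\le2/\mu+2$. A direction may receive no curvature for a constant fraction of the horizon, and for $n\geq2$ no loss need be strongly convex or exp-concave. △

**Example 2 (Scalar and higher order curvature).** In any norm, $\psi_t(h)=\frac12H_t\|h\|^2$ and $\gamma_t(h)=L\|h\|$ give $\Lambda\le\max_tL^2t/(2\sum_{s\le t}H_s)$. For $q\ge2$, the choice $\psi_t(h)=\|h\|^q$ and $\gamma_t(h)=\|h\|$ gives $\Lambda\le T^{(q-2)/(2q-2)}$. △

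# Chapter 3. A Randomized Quasi-Newton Algorithm

This chapter presents the algorithm and its regret bound. In the algorithm and the proofs we divide the losses by $G$, so that $G=1$.

## 3.1 The Algorithm

The algorithm keeps nested convex bodies, one for each of several budgets. A point is cut from a body only when it has fallen behind the algorithm by a constant fraction of that budget. Curvature on the scale of a body forces a cut. The shapes of the bodies therefore give an upper bound on the accumulated curvature, and this bound serves as the hessian approximation. A kink may make the approximation too large, but the resulting loss is paid for by the lead over the points that were cut.

**Definition 3 (Frame).** *A pair $(c,\Sigma)$ with $\Sigma\succ0$ is a frame of a convex body $K$ if the ellipsoid $E=\{v:\|v-c\|_{\Sigma^{-1}}\le1\}$ has the following properties.*

*(a) $E\subseteq K$, and $\|v-v'\|_{\Sigma^{-1}}\le35n$ for all $v,v'\in K$.*

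*(b) Every closed half-space that meets $E$ contains at least $1/9$ of the volume of $K$.*

By Lemma 7, a frame can be obtained from rough estimates of the centroid and the covariance. Given $\delta\in(0,1)$, define

$$J=\lceil\log_2T\rceil,\quad S=10nJ^2,\quad\varepsilon=\frac1{100S},\quad\ell=\log\frac{2S^2}\delta,\quad\kappa=\frac{13n^2}{\varepsilon^2},\quad B_j=\frac{2^{j+10}n^2\ell}{\varepsilon^2}.$$

Level $j\in\{1,\dots,J\}$ has budget $B_j$. The algorithm keeps an index $k$, and the levels $j\ge k$ are called active. We write $\Pi^Q_{\mathcal X}$ for projection onto $\mathcal X$ in the norm $\|\cdot\|_Q$.

---

**Algorithm 1** Quasi-Newton Steps with Random Probes

**Require:** $k=1$, and $K_j=\mathcal X$, $N_j=0$ for $j=1,\dots,J$.

Repeat the following *phase* until $T$ rounds have been played. If $k>J$, play arbitrarily.

1. For each active $j$, choose a frame $(c_j,\Sigma_j)$ of $K_j$ and add $\Sigma_j^{-1}$ to $N_j$. The *probes* of level $j$ are the $2n$ points $c_j\pm\Sigma_j^{1/2}e_i$. Probes of different levels are treated as distinct.
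2. Set
$$Q^{-1}=\kappa\sum_{j\ge k}(B_jN_j)^{-1},\qquad b=\varepsilon^2B_k,\qquad\omega=\frac b{2^{10}\ell}.$$
Give each probe $z$ of level $j$ the probability $p_z=b/B_j$, and let $p_0=1-\sum_zp_z$.
3. Set $w=c_k$ and $W_0=0$. For each probe set $W_z=0$, and let $\hat\phi_z$ be the zero affine function.
4. In each round make one of the following moves.
   - With probability $p_0$, play $w$ and observe $y$. Replace $w$ by $\Pi^Q_{\mathcal X}(w-Q^{-1}y)$, and add $\|y\|_{Q^{-1}}^2$ to $W_0$.
   - With probability $p_z$, for $z$ of level $j$, play $m=(w+z)/2$ and observe $y$. Add the function $v\mapsto y^\top(v-m)$ to $\hat\phi_z$, and add $\min\{1,B_j\|y\|^2_{Q^{-1}}\}$ to $W_z$.
5. After each round, if any condition below holds, act on the first one that holds and end the phase.
   - **Alarm:** $W_0>\omega$, or $W_z>b\omega$ for some $z$. Increase $k$ by one.
   - **Escape:** $\|w-c_k\|_Q^2>4B_k$. Increase $k$ by one.
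   - **Cut:** $\hat\phi_z(z)>b$ for a probe $z$ of some level $j$. Intersect each of $K_k,\dots,K_j$ with $\{v:\hat\phi_z(v)\le b\}$. Then increase $k$ while $k\le J$ and $\operatorname{vol}K_k<T^{-n}\operatorname{vol}\mathcal X$.

---

The active bodies are always nested, $K_k\subseteq\dots\subseteq K_J$, and have positive volume. Because $z-m=m-w$, the single statistic $\hat\phi_z(z)$ has three uses. It bounds the cost of probing, it bounds the curvature, and it determines when $z$ can be cut off.

### 3.1.1 Analysis

We state the lemmas and the theorem first and prove them afterwards. Let $u$ minimize $\sum_tf_t$ over $\mathcal X$. Following Blum and Kalai [19], let $U=(1-\frac1T)u+\frac1T\mathcal X$. This set contains $u$ and has volume $T^{-n}\operatorname{vol}\mathcal X$.

Consider a phase whose set of rounds is $I$. The symbols $k$, $K_j$, $N_j$ and $Q$ refer to their values during this phase. Let $w_t$ be the value of $w$ at the start of round $t$, and let $m_t^z=(w_t+z)/2$. Define

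$$\rho(v)=\sum_{t\in I}y_t(w_t)^\top(w_t-v),\qquad\phi_z(v)=\sum_{t\in I}y_t(m^z_t)^\top(v-m^z_t),\qquad r=\sum_{t\in I}[f_t(w_t)-f_t(u)].$$

Let $\hat\rho(v)$ be the part of $\rho(v)$ that comes from rounds in which the first move of step 4 was made. The statistics $\hat\phi_z$, $W_0$ and $W_z$ are taken at the end of the phase.

**Lemma 2.** *There are at most $S$ phases. In each of them $p_0\ge1/2$, and for every active $j$ and every probe $z$,*

$$\|v-v'\|_Q^2\le\varepsilon B_j\quad\text{for all }v,v'\in K_j,\tag{3.1}$$

$$W_0\le2\omega,\qquad W_z\le2b\omega,\qquad\hat\phi_z(z)\le b+1.\tag{3.2}$$

The alarm keeps the sampled sums accurate, whatever the losses are.

**Lemma 3.** *With probability at least $1-\delta$, the following hold for every phase, every active $j$, every probe $z$ of level $j$ and every $v\in\{u,z\}\cap K_j$:*

$$|\hat\rho(v)-p_0\rho(v)|\le\varepsilon B_j,\qquad|\hat\phi_z(v)-p_z\phi_z(v)|\le b/8,\tag{3.3}$$

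$$W_z\le2b\sum_{t\in I}\|y_t(m_t^z)\|_{Q^{-1}}^2+4\ell.\tag{3.4}$$

Lemmas 4 through 6 are asserted on the event of Lemma 3. The first says that an escape, or a cut that removes points near the minimizer, comes with a gain.

**Lemma 4.** *Let $j$ be active in a phase.*

*(a) Every probe $z$ of level $j$ satisfies $\rho(z)\le4\varepsilon B_j$. If $u\in K_j$, then $r\le4\varepsilon B_j$.*

*(b) If $u\in K_k$ and the phase ends in an escape, then $r\le-B_k$.*

*(c) If $u\in K_j$ and the phase ends in a cut by a probe of level $j$ that excludes a point of $U$, then $r\le-B_j/2$.*

The next lemma says that the matrices $N_j$ dominate the hidden curvature.

**Lemma 5.** *Let $j$ be active in a phase whose last round is $t$. If $4n\|h\|_{N_j}^2\le1$, then*

$$\sum_{s\le t}\psi_s(h)\le4nB_j\|h\|_{N_j}^2.$$

Consequently the alarms stop once the lowest active budget is large enough. Define

$$\bar\Lambda=\Lambda+1,\qquad V=16\kappa n^2J\bar\Lambda,\qquad B^*=3\cdot2^{10}\ell V/\varepsilon^2.$$

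**Lemma 6.** *A phase with $B_k\ge B^*$ does not end in an alarm.*

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Under Assumption 1, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$R_T\le C_0\,n^8\log^9(T)\,\log(nT/\delta)\,(\Lambda+G)\tag{3.5}$$

*for the complexity $\Lambda$ of every schedule that the losses follow. In particular, for quadratic curvature, (3.5) holds with the Newton bound $\mathcal N$ in place of $\Lambda$.*

**Proof** (Lemma 2). A cut by a probe $z$ of level $j$ removes the set $\{v:\hat\phi_z(v)\ge\hat\phi_z(z)\}$. This set is all of $\mathbb R^n$ or a closed half-space containing $z$. By Definition 3(b), at most $8/9$ of the volume of $K_j$ remains. Since $(9/8)^6>2$, level $j$ makes at most $6nJ+1$ cuts while it is active. There are at most $J$ alarms and escapes in total, and one phase may be ended by the horizon. Hence there are at most $J(6nJ+1)+J+1\le S$ phases. Also $\sum_zp_z\le4nb/B_k=4n\varepsilon^2\le1/2$.

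Two points of $K_j$ belong to every earlier version of $K_j$. Definition 3(a) therefore gives $\|v-v'\|_{N_j}^2\le(35n)^2S$. Since $Q\preceq B_jN_j/\kappa$ and $(35n)^2S/\kappa\le\varepsilon$, we obtain (3.1).

Every $h$ with $\|h\|_{\Sigma_j^{-1}}\le1$ lies in $\mathcal X-\mathcal X$. Thus every subgradient satisfies $\|y\|_{N_j^{-1}}\le\|y\|_{\Sigma_j}\le1$, and so $\|y\|_{Q^{-1}}^2\le2\kappa/B_1\le1$. Each statistic in (3.2) therefore grows by at most 1 per round. Before the last round of the phase, none exceeded its threshold. Since $b,\omega\ge1$, (3.2) follows. □

**Proof** (Lemma 3). Condition on the history at the start of a phase, which determines all parameters of that phase. In each round $\|w_t-c_k\|_Q\le2\sqrt{B_k}$, because no escape has yet occurred. Since $c_k,z\in K_j$ and $\varepsilon\le10^{-3}$, (3.1) gives, for $v\in K_j$,

$$\|w_t-v\|_Q^2\le5B_j,\qquad\|m_t^z-v\|_Q^2\le2B_j.$$

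We apply Lemma 8 to three sequences of increments. Each increment is at most 1 in absolute value, and is set to zero after the phase ends.

The conditional means of the increments of $\hat\rho(v)$ sum to $p_0\rho(v)$. By (3.2), the squares of these increments sum to at most

$$5B_jW_0\le10B_j\omega\le(\varepsilon B_j)^2/(4\ell).$$

Lemma 8(a) with $\Delta=\varepsilon B_j$ gives the first part of (3.3).

The conditional means of the increments of $\hat\phi_z(v)$ sum to $p_z\phi_z(v)$. The squares of these increments sum to at most

$$2W_z\le4b\omega=(b/8)^2/(4\ell).$$

Lemma 8(a) with $\Delta=b/8$ gives the second part. Both values of $\Delta$ exceed $4\ell$, because $b\ge2^{11}\ell$.

The increment of $W_z$ in round $t$ has conditional mean at most $p_zB_j\|y_t(m_t^z)\|^2_{Q^{-1}}$, and $p_zB_j=b$. Lemma 8(b) gives (3.4).

There are at most $(J+2nJ)+4nJ+2nJ\le S$ applications in each of at most $S$ phases. The total failure probability is at most $2S^2e^{-\ell}=\delta$. □

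**Proof** (Lemma 4). Let $w^+$ be the value of $w$ at the end of the phase. Projection in the norm $\|\cdot\|_Q$ is non-expansive, so the usual telescoping sum gives

$$\hat\rho(v)\le\tfrac12\|c_k-v\|_Q^2-\tfrac12\|w^+-v\|_Q^2+\tfrac12W_0.$$

Let $v\in K_j$ be $u$ or a probe of level $j$. By (3.1), (3.2), (3.3) and $\omega\le\varepsilon B_j/2$,

$$p_0\rho(v)\le2\varepsilon B_j-\tfrac12\|w^+-v\|_Q^2.\tag{3.6}$$

Part (a) follows from $p_0\ge1/2$ and from $r\le\rho(u)$, which holds by convexity.

In part (b) we have $\|w^+-u\|_Q\ge(2-\sqrt\varepsilon)\sqrt{B_k}$. Then (3.6) gives $p_0\rho(u)\le-B_k$, and hence $r\le\rho(u)\le-B_k$.

In part (c) let $z$ be the probe, and let $v\in U$ satisfy $\hat\phi_z(v)>b$. Since $v-u\in\frac1T(\mathcal X-\mathcal X)$, we have $\hat\phi_z(u)\ge b-1$. By (3.3),

$$\phi_z(u)\ge\frac{b-1-b/8}{p_z}\ge\tfrac34B_j.$$

The subgradient inequalities at $m_t^z$ and at $w_t$ give

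$$f_t(u)-f_t(w_t)\ge y_t(m^z_t)^\top(u-m_t^z)-\tfrac12y_t(w_t)^\top(w_t-z).$$

Summing over $I$ and using part (a), we obtain $-r\ge\phi_z(u)-\frac12\rho(z)\ge B_j/2$. □

**Proof** (Lemma 5). First consider one phase and a probe $z$ of level $j$. Adding two instances of (2.1) gives

$$2\psi_s(m_s^z-w_s)\le\big(y_s(m^z_s)-y_s(w_s)\big)^\top(m_s^z-w_s).$$

Since $m_s^z-w_s=z-m_s^z=(z-w_s)/2$, the right side sums over $I$ to $\phi_z(z)+\frac12\rho(z)$. By (3.2) and (3.3), $\phi_z(z)\le(b+1+b/8)/p_z\le\frac54B_j$. Together with Lemma 4(a), this gives

$$\sum_{s\in I}\psi_s\Big(\frac{z-w_s}2\Big)\le B_j.$$

Let $d_i=\Sigma_j^{1/2}e_i$. The vector $d_i/2$ is the average of $(c_j+d_i-w_s)/2$ and $-(c_j-d_i-w_s)/2$. Since $\psi_s$ is even and convex,

$$\sum_{s\in I}\psi_s(\pm d_i/2)\le B_j.$$

The moving iterate $w_s$ has now been eliminated. By convexity, the same bound holds on the convex hull of the points $\pm d_i/2$.

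A vector $h=\sum_i\alpha_id_i$ is $\theta$ times a point of this hull, where $\theta=2\|\alpha\|_1\le2\sqrt n\|h\|_{\Sigma_j^{-1}}$. If $4n\|h\|_{\Sigma_j^{-1}}^2\le1$, the scaling property in Definition 1 gives

$$\sum_{s\in I}\psi_s(h)\le4nB_j\|h\|_{\Sigma_j^{-1}}^2.\tag{3.7}$$

Level $j$ was active in every phase so far, and $N_j$ is the sum of the matrices $\Sigma_j^{-1}$ from those phases, including the current one. The hypothesis on $h$ therefore allows (3.7) in each of them. Summing over the phases proves the lemma. □

**Proof** (Lemma 6). Let $t$ be the last round of the phase and let $j$ be active, so that $B_j\ge B^*\ge\bar\Lambda$. Given $h$ with $\|h\|_{N_j}=1$, put $h'=h\sqrt{\bar\Lambda/(4nB_j)}$. Then $h'\in\mathcal X-\mathcal X$, because $\|h'\|_{\Sigma_j^{-1}}\le1$. Lemma 5 gives $\sum_{s\le t}\psi_s(h')\le\bar\Lambda$. By (2.2), $\sum_{s\le t}\gamma_s(h')^2\le4\bar\Lambda^2$, which means

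$$\sum_{s\le t}\gamma_s(h)^2\le16n\bar\Lambda B_j.$$

For an $N_j$-orthonormal basis $h_1,\dots,h_n$ we have $\|y\|_{N_j^{-1}}^2=\sum_i(y^\top h_i)^2$. Hence, for any points $v_s\in\mathcal X$,

$$\sum_{s\in I}\|y_s(v_s)\|_{Q^{-1}}^2\le\kappa\sum_{j\ge k}\frac{16n^2\bar\Lambda B_j}{B_j}\le V.$$

It follows that $W_0\le V$ and, by (3.4), that $W_z\le2bV+4\ell\le3bV$. The condition $B_k\ge B^*$ is the same as $\omega\ge3V$. So neither alarm threshold is exceeded. □

**Proof** (Theorem 1). We work on the event of Lemma 3, which does not depend on the schedule. Substituting the parameters shows that $B^*=\mathcal O(n^8J^9\ell\bar\Lambda)$, so it suffices to prove $R_T\le B^*$. Each loss varies by at most 1 on $\mathcal X$, and we may therefore assume $B^*<T$.

Call level $j$ *intact* if it is active and $U\subseteq K_j$. All levels are intact initially, and a level that ceases to be intact never recovers. Let $i$ be the highest level that ever ceases to be intact. If there is none, let $i=0$, with $B_0=B_1/2$. We claim that

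$$B_i\le B^*\qquad\text{or}\qquad r\le-B_i/2\ \text{ in some phase}.\tag{3.8}$$

The first alternative holds if $i=0$. Otherwise consider the phase at whose end level $i$ ceases to be intact.

- If it ends in an alarm, then $k=i$ during the phase, and Lemma 6 gives $B_i<B^*$.
- If it ends in an escape, then $k=i$ during the phase, and Lemma 4(b) applies.
- Suppose it ends in a cut. A body that contains $U$ is too large to be deactivated. Hence the cut excludes a point of $U$ and is made by a probe of some level $j\ge i$. Level $j$ is not intact afterwards, so $j=i$ by the choice of $i$. Lemma 4(c) applies.

This proves (3.8). Since $r\ge-T$, either alternative gives $B_i\le2T<B_J$. Thus level $i+1$ exists and is intact throughout. In particular, every round belongs to a phase, and $k\le i+1$ at all times.

By Lemma 4(a), every phase has $r\le4\varepsilon B_{i+1}=8\varepsilon B_i$. In a round that uses the probe $z$, convexity gives

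$$f_t(m_t^z)-f_t(w_t)\le y_t(m_t^z)^\top(z-m_t^z).$$

The additional cost of all probes in one phase is therefore at most

$$\sum_z\hat\phi_z(z)\le4nJb\le S\varepsilon^2B_{i+1}\le\varepsilon B_i.$$

Summing over at most $S$ phases gives $R_T\le9S\varepsilon B_i\le B_i/10$. Under the first alternative of (3.8), this is at most $B^*$. Under the second, one phase contributes $r\le-B_i/2$, and so $R_T\le B_i/10-B_i/2<0$.

The last statement of the theorem follows from Lemma 1. □

## 3.2 Implementation

Within a phase, a round requires drawing the move, $\mathcal O(n^2)$ arithmetic operations and at most one projection in the metric $Q$. The metric changes at most $10nJ^2$ times, and at most $10nJ^3$ frames are needed over the whole run. By Lemma 7, each frame requires a centroid and a covariance only to constant relative accuracy, as provided by random walk methods [13].

Randomness can be exchanged for additional queries.

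**Corollary 1.** *Under Assumption 1, there is a deterministic algorithm that evaluates at most $2n\lceil\log_2T\rceil+1$ subgradients per round and satisfies (3.5) with $\delta=1/2$.*

**Proof** (Corollary 1). Play the point $p_0w_t+\sum_zp_zm_t^z$, and evaluate the subgradients at $w_t$ and at every $m_t^z$. Update every statistic with its increment multiplied by its probability, and update $w$ with the vector $p_0y_t(w_t)$. Interpret $\hat\rho$ as $p_0\rho$.

The deviations in (3.3) are then zero, and (3.4) is immediate. The telescoping bound in Lemma 4 remains valid because $p_0^2\le p_0$. By Jensen's inequality, the additional cost in a phase is again at most $\sum_z\hat\phi_z(z)$. The rest of the analysis is unchanged. □

# Chapter 4. Lower Bounds

This chapter shows that $\Lambda$ is the right benchmark for compatible quadratic schedules, and that a deterministic algorithm needs many queries to approach it. Both proofs use the Khintchine inequality in the form $\mathbb E|\sum_s\xi_s\alpha_s|\ge(\frac12\sum_s\alpha_s^2)^{1/2}$, where the $\xi_s$ are independent uniform signs [20].

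## 4.1 Algorithms with Full Information

Call a quadratic schedule *compatible* if $|v^\top A_th|\le\frac12\gamma_t(h)$ for all $t$, all $v\in\mathcal X-\mathcal X$ and all $h$. This says that a quadratic with hessian $A_t$, centered in $\mathcal X$, uses at most half of the allowed subgradient size.

**Theorem 2.** *Fix $\mathcal X$ and a compatible quadratic schedule. Consider any randomized algorithm that knows the schedule and observes all of $f_t$ after round $t$. Some sequence of losses that follows the schedule gives $\mathbb ER_T\ge\Lambda/8$.*

**Proof** (Theorem 2). Let $t$ and $h=v-v'$, with $v,v'\in\mathcal X$, attain (2.2). Put $o=(v+v')/2$ and $\theta=1/\sqrt8$. By the Hahn–Banach theorem there are vectors $a_s$ with $a_s^\top h=\gamma_s(h)$ and $|a_s^\top h'|\le\gamma_s(h')$ for all $h'$.

Draw signs $\xi_1,\dots,\xi_t$. Let $Z=\sum_{s\le t}\xi_s\gamma_s(h)$ and $u=o-\theta\operatorname{sign}(Z)h$, which lies in $\mathcal X$. Define

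$$f_s(x)=\tfrac12\|x-o\|_{A_s}^2+\tfrac12\xi_sa_s^\top(x-o)\quad(s\le t),\qquad f_s(x)=\tfrac12\|x-u\|_{A_s}^2\quad(s>t).$$

By compatibility, these losses follow the schedule. Since $x_s$ is independent of $\xi_s$, the expected loss of the algorithm is nonnegative. The expected total loss of $u$ is

$$\theta^2\sum_{s\le t}\psi_s(h)-\frac\theta2\,\mathbb E|Z|\le-\frac\Lambda8.$$

Some choice of signs therefore gives the claim. □

Take $\delta=1/T$ in Theorem 1. Then, on every compatible quadratic schedule with $\Lambda\ge G$, the expected regret of Algorithm 1 is within a factor $\mathcal O(n^8\log^{10}(nT))$ of the minimax regret with full information and advance knowledge of the schedule.

The factor in (3.5) must be at least linear in $n$. On $[-1,1]^n$ with $T\ge n$, take $f_t(x)=\frac18(e_t^\top x-\xi_t)^2$ for $t\le n$ and zero losses afterwards. Then $G=1$ and $\Lambda\le1/2$, while every algorithm has expected regret at least $n/8$.

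## 4.2 Deterministic Algorithms

Any $n$ points lie in a hyperplane, and curvature normal to that hyperplane is invisible at all of them. The next theorem turns this observation into a regret bound.

**Theorem 3.** *For every $n\ge1$ there are constants $c_n,C_n>0$ such that the following holds for all sufficiently large $T$. Let $\mathcal X$ be the Euclidean unit ball. Consider a deterministic algorithm that plays $x_t$ and then obtains the value and gradient of $f_t$ at $x_t$ and at up to $n-1$ further points, chosen adaptively. Some sequence of convex quadratic losses, following a quadratic schedule with $G=8$ and $\Lambda\le C_n$, gives $R_T\ge c_nT^{1/4}$.*

**Proof** (Theorem 3). Let $R=c_nT^{1/4}\ge1$, and suppose that the regret is at most $R$ on all such sequences. The constant $C_n$ will not depend on $c_n$.

*Holding the algorithm near $n+1$ targets.* Play begins with $n+1$ blocks of $\tau=\lfloor T/(2n+2)\rfloor$ rounds. Block $i\le n$ has target $v_i=e_i/2$. The last target $v_{n+1}$ has norm at most $1/(4n)$ and is chosen after block $n$. In a round $t$ of block $i$, answer all queries according to the affine function

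$$x\mapsto g_t^\top(x-x_t),\qquad g_t=(x_t-v_i)/R.$$

Define $\sigma_t(v)=R-\sum_{s\le t}g_s^\top(x_s-v)$. We show by induction that $\sigma_t\ge0$ on $\mathcal X$ throughout the blocks.

Suppose this holds through round $t$. An affine function that is nonnegative on the unit ball varies by a factor of at most 3 on the ball of radius $1/2$. A round $s$ of block $i$ decreases $\sigma(v_i)$ by exactly $R\|g_s\|_2^2$. Hence $\sigma(v_i)\le3^{i-1}R$ at the start of block $i$, and

$$\sum_{s\le t}\|g_s\|_2^2\le3^{n+1},\qquad\sigma_t(v)\le3^{n+1}R\quad\text{whenever }\|v\|_2\le1/2.\tag{4.1}$$

Consider the first $t+1$ affine functions followed by zero losses. This sequence agrees with the answers given. With $\psi_s=0$ and $\gamma_s(h)=|g_s^\top h|$, it has $\Lambda\le2(3^{n+1}+4)^{1/2}$. For $C_n$ at least this large, its regret is at most $R$, which says that $\sigma_{t+1}\ge0$. This completes the induction, and (4.1) holds at the end of the blocks.

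*Finding invisible curvature.* For each of these rounds let $a_t$ be a unit vector orthogonal to $x-x_t$ for every point $x$ queried in that round. Let $M_i$ be the average of $a_ta_t^\top$ over block $i$. It has a unit eigenvector $q_i$ with eigenvalue at least $1/n$.

For a small enough $\eta_n>0$, the $n$ slabs $\{v:|q_i^\top(v-v_i)|\le\eta_n\}$, $i\le n$, cover less than the volume of the ball of radius $1/(4n)$. Choose $v_{n+1}$ in this ball and outside the slabs. After block $n+1$, fix $i\le n$ with $|q_{n+1}^\top e_i|\ge1/\sqrt n$. Then $|q_{n+1}^\top(v_i-v_{n+1})|\ge1/(4n)$.

Let $d$ be the unit vector along $v_i-v_{n+1}$, and write $h_\perp=h-(d^\top h)d$. For both $j\in\{i,n+1\}$ we have $d^\top M_jd\ge\mu_n$, where $\mu_n\in(0,1]$ depends only on $n$. Since $M_j\preceq I$, it follows that $\mu_n(d^\top h)^2\le2\|h\|_{M_j}^2+2\|h_\perp\|_2^2$. Therefore

$$\|h\|_2^2\le\frac3{\mu_n}\big(\|h\|_{M_j}^2+\|h_\perp\|_2^2\big).\tag{4.2}$$

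*Two indistinguishable sequences.* Let $o=(v_i+v_{n+1})/2$. At least $T/2$ rounds remain, and in them we use

$$f_t(x)=\tfrac12\|(x-o)_\perp\|_2^2+\xi_td^\top(x-o)$$

with independent uniform signs $\xi_t$. For $j\in\{i,n+1\}$, sequence $j$ is obtained by adding $\frac12(a_t^\top(x-x_t))^2$ to every loss of block $j$. The added term and its gradient vanish at all points queried in round $t$. The algorithm therefore behaves identically on the two sequences.

Sequence $j$ follows a quadratic schedule with $G=8$:

| Rounds | $\psi_t(h)$ | $\gamma_t(h)$ |
|---|---|---|
| block $j$ | $\frac12(a_t^\top h)^2$ | $\lvert g_t^\top h\rvert+2\lvert a_t^\top h\rvert$ |
| other blocks | $0$ | $\lvert g_t^\top h\rvert$ |
| remaining rounds | $\frac12\lVert h_\perp\rVert_2^2$ | $3\lVert h\rVert_2$ |

Fix $t$ and $h\in\mathcal X-\mathcal X$, and put $\Psi=\sum_{s\le t}\psi_s(h)$. Suppose that $m$ of the remaining rounds have been played by time $t$. If $m>0$, then $2\Psi=\tau\|h\|_{M_j}^2+m\|h_\perp\|_2^2$ and $m\le(4n+4)\tau$. In that case (4.2) gives $m\|h\|_2^2=\mathcal O_n(\Psi)$. With (4.1) we obtain, for every $t$,

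$$\Big(\sum_{s\le t}\gamma_s(h)^2\Big)^{1/2}\le2\cdot3^{(n+1)/2}+2\sqrt{2\Psi}+3\sqrt m\,\|h\|_2=\mathcal O_n(1+\sqrt\Psi).$$

Hence both sequences have $\Lambda\le C_n$ for a suitable $C_n$.

*The regret.* Compare sequence $j$ with the point $v_j$. By (4.1), the blocks contribute at least

$$R-3^{n+1}R-\frac12\sum_{t\in\text{block }j}\|x_t-v_j\|_2^2\ge-3^{n+2}R^2.$$

The remaining rounds contribute at least

$$\sum_t\xi_td^\top(x_t-o)-d^\top(v_j-o)\sum_t\xi_t.$$

The first sum has mean zero and is the same for both sequences. The two values of $d^\top(v_j-o)$ are opposite and have absolute value at least $1/8$. The larger of the two regrets therefore has expectation at least $\sqrt T/16-3^{n+2}R^2$. For small enough $c_n$ this exceeds $R$, which is a contradiction. □

On the sequences of Theorem 3, Algorithm 1 has expected regret $\mathcal O_n(\log^{10}T)$ with one subgradient per round.

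# Chapter 5. Conclusions

Against an oblivious adversary, one subgradient per round is enough to match the Newton bound (1.1), plus the scale $G$, within a factor polynomial in $n$ and $\log T$. This holds for non-smooth losses whose curvature is hidden and changes arbitrarily in size and direction. For compatible quadratic schedules with $\Lambda\ge G$, the quantity (2.2) determines the minimax regret up to such a factor. A deterministic algorithm cannot obtain this guarantee with $n$ gradients per round, counting the one at the played point, and can obtain it with $\mathcal O(n\log T)$.

## 5.1 Further Work

The best power of $n$ in (3.5) lies between 1 and 8, and we have not determined it. We also do not know whether $n+1$ deterministic queries per round suffice. Finally, Algorithm 1 stores cutting planes and dense matrices. A version based on rank one or block diagonal updates, as in [1], would be a first step toward a practical method.

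# Appendix A. Technical Lemmas

Both lemmas below are direct consequences of known results.

**Lemma 7.** *Let $\bar c$ and $C$ be the mean and covariance of the uniform distribution on a convex body $K\subset\mathbb R^n$. If $\|c-\bar c\|_{C^{-1}}\le1/8$ and $C/100\preceq\Sigma\preceq C/64$, then $(c,\Sigma)$ is a frame of $K$.*

**Proof** (Lemma 7). We use two published facts, with distances measured in the norm $\|\cdot\|_{C^{-1}}$. First, $K$ contains the ball of radius 1 about $\bar c$ and is contained in the ball of radius $\sqrt{n(n+2)}$ about $\bar c$ [21]. Second, a closed half-space that contains a point within distance $s$ of $\bar c$ contains at least a fraction $1/e-s$ of the volume of $K$ [13].

The ellipsoid $E$ of Definition 3 lies within distance $1/4$ of $\bar c$. Thus $E\subseteq K$, and part (b) holds because $1/e-1/4>1/9$. For $v,v'\in K$ we have $\|v-v'\|_{\Sigma^{-1}}\le20\sqrt{n(n+2)}\le35n$. □

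**Lemma 8.** *Let $X_1,\dots,X_T$ be an adapted sequence with $|X_t|\le1$. Let $\bar X_t$ be the conditional mean of $X_t$ given the past, and let $\ell>0$. Each of the following statements holds with probability at least $1-2e^{-\ell}$.*

*(a) For a fixed $\Delta\ge4\ell$: if $\sum_tX_t^2\le\Delta^2/(4\ell)$, then $|\sum_t(X_t-\bar X_t)|\le\Delta$.*

*(b) If all $X_t\ge0$, then $\sum_tX_t\le2\sum_t\bar X_t+4\ell$.*

**Proof** (Lemma 8). For $|a|\le1/2$ we have $e^{a-a^2}\le1+a$ [22]. Hence, for $|\lambda|\le1/2$, the conditional mean of $\exp(\lambda(X_t-\bar X_t)-\lambda^2X_t^2)$ is at most 1. Apply Markov's inequality to the product of these terms, once for each sign of $\lambda$. For fixed $\lambda\in(0,1/2]$, with probability at least $1-2e^{-\ell}$,

$$\Big|\sum_t(X_t-\bar X_t)\Big|\le\frac\ell\lambda+\lambda\sum_tX_t^2.$$

For (a), take $\lambda=2\ell/\Delta$. For (b), take $\lambda=1/2$ and use $X_t^2\le X_t$. □
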